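\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\voi}{VoI}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Pb}{\mathsf{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{From Age to Value of Information in Feedback Control:\\ The Worst-Case Loss with $r$ Linear Measurements per Step\\ Is of Order $r^{-1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much an event trigger must know, beyond the age of information, to perform almost as well as one that knows the value of information. The setting is finite-horizon linear-quadratic control of a Gauss--Markov process with independent random processing delays and a constant packet price. We prove that timestamps and $r$ linear measurements per step bring the excess cost down to $O(r^{-1/2})$ times the sum of the optimal cost and the price of one packet. The constant is independent of the dimension, the horizon, the dynamics, and the delay laws, and the order cannot be improved. Both statements hold for the certainty-equivalent controller without signaling, and also when the controller is optimized jointly with the trigger. For the former controller, we further prove that the value of information, truncated at zero, is a function of the two ages and $r$ linear functionals of the estimation mismatch, up to an error of $O(r^{-1/2})$ packet prices. This error is the root mean square under the Gaussian law determined by the ages, and its order is also optimal.
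\end{abstract}

\section{Introduction}
In a networked control system with a costly channel, an event trigger decides at each time whether an observation is worth sending to the controller. The quality of this decision depends on what the trigger can inspect. Timestamps are always at hand. Inspecting the state of a flexible structure or a power network, however, may involve thousands of numbers. We ask how many of these numbers the decision really needs.

Two metrics mark the extremes. The \emph{age of information}~\cite{yates} uses timestamps only, while the \emph{value of information}~\cite{voi} compares the costs-to-go with and without a transmission. Soleymani, Baras, and Johansson~\cite{source} related the two for a Gauss--Markov process with random processing delay, under a certainty-equivalent controller that ignores the signaling effect. Their Theorem~1 shows that the optimal trigger thresholds a symmetric function of an $n$-dimensional estimation mismatch. Their Theorem~2 shows that, if the trigger sees only timestamps, this function depends only on the ages. They note that performance then degrades, but do not quantify the loss.

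We place these theorems at the ends of a family of information structures, in which the trigger sees the timestamps and $r$ linear measurements per step. For independent delays, a constant packet price $\theta$, and any finite horizon $N$, we prove the following.
\begin{itemize}
\item A trigger that remembers its measurements exceeds the optimal cost $J^\star$ by at most $\kappa(J^\star+\theta)/\sqrt{r+1}$, where $\kappa$ is an absolute constant. This remains true if the restriction on the controller in~\cite{source} is removed (Theorem~\ref{thm:1}).
\item For the controller of~\cite{source}, the value of information truncated at zero is within $O(\theta/\sqrt r)$, in Gaussian root mean square, of a function of the ages and $r$ linear functionals of the current mismatch. A memoryless trigger of this form loses an extra factor of order $\log((N+2)r)$, provided that $\sqrt r$ is large compared with this logarithm (Theorem~\ref{thm:2}).
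\item Both $r^{-1/2}$ rates are optimal in the worst case (Theorem~\ref{thm:3}).
\end{itemize}
These results concern information. Our constants are large, and we make no claim about the effort needed to compute the policies.

Several earlier works are close to ours. Lipsa and Martins~\cite{lipsa} proved the joint optimality of threshold triggering for scalar processes. Soleymani \emph{et al.}~\cite{voi2} state a global optimality result for vector processes without processing delay. We do not use it, and treat the joint design directly. Among approximate policies, the rollout rule of~\cite{voi} is guaranteed to match periodic triggering. Cogill, Lall, and Hespanha~\cite{cogill} gave a rule for remote estimation within a factor of six of the optimum, and Li and Lemmon~\cite{li} extended that approach to unstable processes. Thelander Andr\'en \emph{et al.}~\cite{andren} bounded the ratio between periodic and event-based costs for integrators. Model reduction for optimal stopping was studied in~\cite{redmann1,redmann2}, where the accuracy depends on how well the given system can be reduced. Our factor tends to one at the optimal rate, uniformly over all systems.

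Our proofs borrow several ideas. The measured directions are dominant input-output directions, as in balanced truncation~\cite{moore}. Since the delays are random, we select them online under a covariance budget, in the spirit of matrix sketching~\cite{liberty}. We also use Gaussian decoupling~\cite{pena}, the energy inequality for increasing processes~\cite{garsia}, and the gradient approach to ridge approximation~\cite{zahm}. The step that makes the rates tight is an exponential bound on the probability that the optimal trigger stays silent (Lemma~\ref{lem:surv}).

Section~\ref{sec2} states the problem, Section~\ref{sec3} contains the results and proofs, Section~\ref{sec4} evaluates an example, and Section~\ref{sec5} concludes.

\section{Problem Statement}\label{sec2}
We use the model of~\cite{source}. For $k\in\mathcal K=\{0,\dots,N\}$,
\begin{align}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=x_{k-\tau_k},
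\end{align}
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $x_0\sim\mathcal N(m_0,M_0)$, and $w_k\sim\mathcal N(0,W)$. The delays $\tau_k\in\{0,\dots,k\}$ have known laws, which may vary with $k$. The initial state, the noises, and the delays are mutually independent. Observations carry timestamps.

The age of information at the trigger is $\zeta_k=\min\{\tau_k,\zeta_{k-1}+1\}$, with $\zeta_0=0$. If the trigger chooses $\delta_k=1$, its freshest observation $x_{k-\zeta_k}$ reaches the controller at time $k+1$, and the age at the controller becomes $\eta_{k+1}=\zeta_k+1$. If $\delta_k=0$, nothing is sent and $\eta_{k+1}=\eta_k+1$. We set $\eta_0=\infty$. The full information set $\mathcal I^e_k$ of the trigger contains $\zeta_t$ and $x_{t-\zeta_t}$ for $t\le k$. The information set $\mathcal I^c_k$ of the controller contains the packets received by time $k$. Both contain all earlier decisions and inputs. The trigger may randomize. Up to a positive factor, the objective of~\cite{source} is
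\begin{align}
\Phi=\E\sum_{k=0}^N\Big(\theta\delta_k+\|x_{k+1}\|_Q^2+\|u_k\|_R^2\Big),
\end{align}
with $\theta>0$, $Q\succeq0$, and $R\succ0$.

Let $S_{N+1}=Q$ and
\[
\Upsilon_k=B^\top S_{k+1}B+R,\qquad L_k=\Upsilon_k^{-1}B^\top S_{k+1}A,\qquad S_k=Q+A^\top S_{k+1}A-L_k^\top\Upsilon_kL_k .
\]
Define two estimates and their mismatch by
\[
\check x_k=A^{\zeta_k}x_{k-\zeta_k}+\sum_{t=1}^{\zeta_k}A^{t-1}Bu_{k-t},\qquad
\hat x_{k+1}=A\hat x_k+Bu_k+\delta_kA\tilde e_k,\qquad \tilde e_k=\check x_k-\hat x_k,
\]
with $\hat x_0=m_0$. The controller can compute $\hat x_k$. For any inputs, substitution gives
\begin{align}\label{eq:mis}
\tilde e_{k+1}=(1-\delta_k)A\tilde e_k+\nu_{k+1},\qquad
\nu_{k+1}=\check x_{k+1}-A\check x_k-Bu_k=\sum_{t=\zeta_{k+1}}^{\zeta_k}A^tw_{k-t},
\end{align}
with $\tilde e_0=\nu_0=x_0-m_0$. The innovations $\nu_k$ involve disjoint sets of noises. Given the delays, they are therefore independent centered Gaussian vectors, with covariances $\Omega_k$ determined by $(\zeta_{k-1},\zeta_k)$ and $\Omega_0=M_0$. Enlarging the probability space if necessary, we write $\nu_k=\Omega_k^{1/2}\xi_k$, where the $\xi_k$ are independent standard Gaussian vectors, independent of the delays.

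We consider two designs. In the \emph{fixed design}, which is that of~\cite{source}, $u_k=-L_k\hat x_k$. In the \emph{joint design}, $u_k$ is any square-integrable Borel function of $\mathcal I_k^c$, so the controller may draw inferences from silence.

\begin{definition}
A measurement rule of rank $r$ consists of matrices $H_k\in\mathbb R^{r\times n}$ that are functions of $(\zeta_0,\dots,\zeta_k,\delta_0,\dots,\delta_{k-1})$. Under this rule the trigger has the information set
\[
\mathcal I_k^H=\{\zeta_t,\,H_t\nu_t,\,\delta_s\mid t\le k,\ s<k\}.
\]
A transmitted packet still carries the whole observation.
\end{definition}

Our goal is to compare the best performance under rank $r$ with the best performance under $\mathcal I^e_k$. Throughout, $\lesssim$ denotes an inequality up to an absolute constant, and $a_\pm=\max\{\pm a,0\}$. For $X\succeq0$ we write
\[
\LL(X)=\log\det(I+X/\theta).
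\]
This quantity is monotone in $X$ and does not increase under compression to a subspace. By Fischer's inequality, it is at most the sum of its values on the two diagonal blocks of a partition of $X$.

\section{Main Results}\label{sec3}
We first remove the part of the cost that no policy can affect. Let $C_k=\Upsilon_{k+1}^{1/2}L_{k+1}A$ for $k<N$, and $C_N=0$. Describe the controller by its \emph{offsets} $c_{k-1}=\Upsilon_k^{1/2}(u_k+L_k\hat x_k)$, $k\in\mathcal K$, and put $c_N=0$.

\begin{lemma}\label{lem:loss}
The objective $\Phi$ is the sum of a nonnegative constant, independent of the policies, and
\begin{align}\label{eq:J}
J=\|c_{-1}\|^2+\E\sum_{k=0}^N\Big(\theta\delta_k+\|(1-\delta_k)C_k\tilde e_k+c_k\|^2\Big).
\end{align}
\end{lemma}

\begin{proof}
Completing squares gives
\[
\Phi=\E\|x_0\|^2_{S_0-Q}+\sum_{k=0}^N\tr(S_{k+1}W)+\E\sum_{k=0}^N\big(\theta\delta_k+\|u_k+L_kx_k\|^2_{\Upsilon_k}\big),
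\]
where $S_0\succeq Q$. Substitute $x_0=\hat x_0+\nu_0$ and $x_{k+1}=\hat x_{k+1}+(1-\delta_k)A\tilde e_k+\sum_{t=0}^{\zeta_k}A^tw_{k-t}$. Given the delays, the last sum is centered and independent of $(\tilde e_k,\delta_k,c_k)$, so the cross terms vanish.
\end{proof}

In either design, $J^\star$ denotes the infimum of $J$ under full information. We write $J_r$ for its infimum over measurement rules of rank $r$ and the associated policies.

A \emph{cycle} starts at time $s=0$, or at a time $s\le N$ with $\delta_{s-1}=1$. It ends at the first transmission time $\sigma\ge s$, with $\sigma=N+1$ if there is none. There are at most $1+\sum_k\delta_k$ cycles. The offsets that the controller will use for as long as the trigger stays silent are determined by $\mathcal I^c_s$. We call this sequence the \emph{plan} of the cycle. The set $\mathcal C$ of possible plans is $\{0\}$ in the fixed design. In the joint design it consists of all sequences $(c_0,\dots,c_N)$ with $c_N=0$.

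\begin{definition}
Set $V^c_{N+1}=g_{N+1}=0$. For $c\in\mathcal C$, define backward in time
\begin{align}
g_k(\zeta)&=\theta+\inf_{c'\in\mathcal C}\E\big[V^{c'}_{k+1}(\nu_{k+1},\zeta_{k+1})\mid\zeta_k=\zeta\big],\label{eq:g}\\
\voi^c_k(e,\zeta)&=\|C_ke+c_k\|^2+\E\big[V^c_{k+1}(Ae+\nu_{k+1},\zeta_{k+1})\mid\zeta_k=\zeta\big]-g_k(\zeta),\label{eq:voi}\\
V^c_k(e,\zeta)&=g_k(\zeta)+\min\{\voi^c_k(e,\zeta),0\}.
\end{align}
The value of information $\voi_k$ is $\voi_k^c(\tilde e_k,\zeta_k)$ for the plan $c$ in force at time $k$.
\end{definition}

The age is kept as an argument because the law of the next innovation depends on it. In the fixed design, the optimality statement in the next lemma is Theorem~1 of~\cite{source}.

\begin{lemma}\label{lem:dp}
The infimum in \eqref{eq:g} is attained, and $J^\star=\min_{c\in\mathcal C}\E V_0^c(\nu_0,0)$. Consider the controller that uses a minimizing plan in each cycle, and zero offsets for $c_{-1}$ and at transmissions. With this controller, every trigger satisfies
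\begin{align}\label{eq:diff}
J-J^\star=\E\sum_{k=0}^N\Big(\delta_k(\voi_k)_-+(1-\delta_k)(\voi_k)_+\Big).
\end{align}
In particular, $\delta_k=\one_{\voi_k\ge0}$ is optimal.
\end{lemma}

\begin{proof}
We have $0\le V_k^c\le g_k$. Along a subsequence of a minimizing sequence of plans, either all future offsets converge, or they converge before some time $t$ while $\|c_t\|\to\infty$. In the first case dominated convergence gives a minimizer. In the second case $V_t^c\to g_t$ pointwise. Since $g_t$ bounds $V^c_t$ for every plan, the limiting offsets followed by zeros form a minimizer.

For any pair of policies, let $V_k$ be $V_k^c(\tilde e_k,\zeta_k)$ for the plan in force. Condition on $\mathcal I_k^e$ and $\delta_k$, which determine the plan at time $k+1$. If $\delta_k=0$, the stage cost plus $V_{k+1}$ has mean $g_k+\voi_k$. If $\delta_k=1$, its mean is at least $g_k$, with equality for the stated controller. Subtracting $V_k$ and summing over $k$ proves the claims.
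\end{proof}

All upper bounds below use this controller. Its plan depends only on $s$ and $\zeta_{s-1}$.

We next view a cycle as a stopping problem. Fix a plan $c\in\mathcal C$, a time $k$, and the age $\zeta_k$, and suppress age arguments. For $e\in\mathbb R^n$, let $e_t=A^{t-k}e+\sum_{j=k+1}^tA^{t-j}\nu_j$. Let $\mathcal F_t$ be generated by $(\zeta_j,\nu_j)_{k<j\le t}$. For stopping times $\sigma\ge k$ and a deadline $T\in\{k-1,\dots,N\}$, put
\[
U_\sigma(e)=\E\Big[\sum_{t=k}^{\sigma-1}\|C_te_t+c_t\|^2+g_\sigma\Big],\qquad V_{k,T}(e)=\min_{\sigma\le T+1}U_\sigma(e).
\]
By backward induction, the minimum is attained at the first time $\sigma_T(e)$ at which $V_{t,T}(e_t)=g_t$. We have $V_k^c=V_{k,N}\le V_{k,T}\le g_k$, and $\sigma_N(e)$ is the next transmission time of the optimal trigger.

\begin{lemma}\label{lem:range}
In both designs, $g_k-2\theta\le V_k^c\le g_k$ and
\begin{align}\label{eq:sand}
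\|C_ke+c_k\|^2-3\theta\le\voi_k^c(e)\le\|C_ke+c_k\|^2+\theta .
\end{align}
Moreover, let two initial values $e,e'$ be driven by the same delays and innovations, and let $\sigma=\min\{\sigma_T(e),\sigma_T(e')\}$. Then $\Xi=\sum_{t=k}^{\sigma-1}\|C_tA^{t-k}(e-e')\|^2$ satisfies $\E\Xi\le12\theta$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the supremum of $g_k-V_k^c$ over all times, ages, mismatches, and plans in $\mathcal C$. It is finite because $V_k^c\ge0$. Since $\sigma\le\sigma_T(e)$,
\[
V_{k,T}(e)=\E\Big[\sum_{t=k}^{\sigma-1}\|C_te_t+c_t\|^2+V_{\sigma,T}(e_\sigma)\Big],
\]
and likewise for $e'$. One of the two terminal values equals $g_\sigma$, and the other is at least $g_\sigma-\Delta$. Use $\sigma$ as a stopping time for the midpoint of $e$ and $e'$. The parallelogram law gives
\begin{align}\label{eq:mid}
V_{k,T}\Big(\frac{e+e'}2\Big)+\frac14\E\Xi\le\frac{V_{k,T}(e)+V_{k,T}(e')}2+\frac\Delta2 .
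\end{align}

In the fixed design, $V_k^0$ is even and $V_k^0(0)=g_k-\theta$. Taking $T=N$ and $e'=-e$ gives $g_k-V_k^0(e)\le\theta+\Delta/2$, so $\Delta\le2\theta$. In the joint design, $V^c_{k+1}(Ae+\nu)=V^{c'}_{k+1}(\nu)$ for the plan with $c'_t=c_t+C_tA^{t-k}e$, $t>k$. Hence $\voi_k^c\ge-\theta$ and $\Delta\le\theta$.

The expectations in \eqref{eq:g} and \eqref{eq:voi} thus lie between $\E g_{k+1}-2\theta$ and $\E g_{k+1}$, which gives \eqref{eq:sand}. Finally, \eqref{eq:mid} gives $g_k-2\theta+\frac14\E\Xi\le g_k+\theta$.
\end{proof}

Two distant mismatches therefore cannot both remain untransmitted for long. We turn this into a bound for a single random mismatch. Let $O_{k,t}=\sum_{j=k}^t(C_jA^{j-k})^\top C_jA^{j-k}$.

\begin{lemma}\label{lem:surv}
Let $e$ be Gaussian with any mean and covariance $\Sigma$, independent of $\mathcal F_N$. For every deadline $T$ and $k\le t\le N$,
\[
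\Pb\big(\sigma_T(e)>t\big)\le2\exp\Big(-\tfrac1{24}\LL\big(\Sigma^{1/2}O_{k,t}\Sigma^{1/2}\big)\Big).
\]
\end{lemma}

\begin{proof}
First fix $e,e'$, and take $\sigma$ from Lemma~\ref{lem:range}. Let $a_j=\|C_jA^{j-k}(e-e')\|^2\one_{j<\sigma}$, which is $\mathcal F_j$-measurable, and $\Xi_j=\sum_{l\ge j}a_l$. Restarting Lemma~\ref{lem:range} at time $j$ gives $\E[\Xi_j\mid\mathcal F_j]\le12\theta$. For integers $i\ge1$, telescoping gives $\Xi_j^i\le i\sum_{l\ge j}a_l\Xi_l^{i-1}$. By induction, $\E[\Xi_j^i\mid\mathcal F_j]\le i!\,(12\theta)^i$. Hence $\E\exp(\Xi/(24\theta))\le2$, and
\[
\Pb\big(\sigma_T(e)>t,\ \sigma_T(e')>t\big)\le2\exp\big(-\|e-e'\|^2_{O_{k,t}}/(24\theta)\big).
\]
Now let $e,e'$ be independent copies of the Gaussian vector, and let $X=\Sigma^{1/2}O_{k,t}\Sigma^{1/2}$. Given $\mathcal F_N$, the two events are independent and equally likely. Jensen's inequality and a Gaussian integral give
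\[
\Pb(\sigma_T(e)>t)^2\le2\det\big(I+X/(6\theta)\big)^{-1/2}\le2\exp(-\LL(X)/12),
\]
where we used $\log(1+x/6)\ge\frac16\log(1+x)$.
\end{proof}

We need some notation for a cycle that starts at $s$ with plan $c$. Expectations concerning one cycle are conditional on the history before $s$. For all $k\in\{s,\dots,N\}$, whether or not the cycle has ended, let
\[
v_k=c_k+C_k\sum_{j=s}^kA^{k-j}\nu_j .
\]
Stack these vectors as $v=c+\sum_{j\ge s}G_j\xi_j$. The $k$th block of $G_j$ is $C_kA^{k-j}\Omega_j^{1/2}$ for $k\ge j$, and zero otherwise. For a matrix $X$ on the stacked space, $X[t]$ denotes its principal submatrix on the blocks $s,\dots,t$. Put
\[
\ell_t=\LL\Big(\Big(\sum_{j=s}^tG_jG_j^\top\Big)[t]\Big),\qquad \ell_{s-1}=0,\qquad F=\sum_{k=s}^{\sigma-1}\|v_k\|^2 .
\]
The number $\ell_t$ is nondecreasing in $t$ and is known from the timestamps at time $t$. The sum of $F+\theta$ over all cycles has expectation at most $J+\theta$. Let $\pi^K$ be the trigger that transmits when $\voi_k\ge0$ or $\ell_k>K$.

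\begin{lemma}\label{lem:guard}
In every cycle, $\E\ell_{\sigma-1}\le2\E F/\theta+5$. For $K\ge32$,
\[
J(\pi^K)+\theta\le(1+32/K)(J^\star+\theta).
\]
\end{lemma}

\begin{proof}
Given the delays, the mean of $\exp(-\sum_{k\le t}\|v_k\|^2/(2\theta))$ is at most $\exp(-\ell_t/2)$. Thus, for a time $t$ determined by the delays,
\begin{align}\label{eq:ball}
\Pb\Big(\ell_t\ge a,\ \sum_{k=s}^t\|v_k\|^2\le\theta a/2\Big)\le\exp(-a/4).
\end{align}
For each integer $a\ge1$, take the first $t$ with $\ell_t\ge a$, or $t=N$ if there is none. If $a\le\ell_{\sigma-1}$, then either $a<2F/\theta$ or the event in \eqref{eq:ball} occurs. Counting such $a$ and using $1+\sum_{a\ge1}\exp(-a/4)<5$ proves the first claim.

The trigger $\pi^K$ contributes to \eqref{eq:diff} only when it transmits although $\voi_\sigma<0$, and then it contributes at most $2\theta$. In that case $\sigma$ is the first time with $\ell_\sigma>K$, and $\|v_\sigma\|^2<3\theta$ by \eqref{eq:sand}. So either the event in \eqref{eq:ball} occurs at that first time with $a=K$, or $F+3\theta>\theta K/2$. The probability is at most
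\[
\exp(-K/4)+\frac{2\E F+6\theta}{K\theta}\le\frac{8(\E F+\theta)}{K\theta}.
\]
Summing over cycles gives $J(\pi^K)-J^\star\le(16/K)(J(\pi^K)+\theta)$. Rearranging proves the second claim.
\end{proof}

The last two lemmas select the measurements and control the part that is not measured.

\begin{lemma}\label{lem:select}
Suppose that $0\preceq D\prec\Lambda I$, $0<\Lambda\le\theta$, and $\LL(D+GG^\top)\le a$. There is a subspace of the range of $G^\top$, of dimension at most $2a\theta/\Lambda$, such that $D+G(I-P)G^\top\prec\Lambda I$ for every orthogonal projection $P$ whose range contains it.
\end{lemma}

\begin{proof}
Since $\log(1+\Lambda/\theta)\ge\Lambda/(2\theta)$, at most $2a\theta/\Lambda$ eigenvalues of $D+GG^\top$ are at least $\Lambda$. Let $\tilde G=(\Lambda I-D)^{-1/2}G$. The matrices $\Lambda I-D-GG^\top$ and $I-\tilde G\tilde G^\top$ are congruent, so $\tilde G$ has equally many singular values that are at least one. Take the span of the corresponding right singular vectors. Then $\tilde G(I-P)\tilde G^\top\prec I$, as required.
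\end{proof}

\begin{lemma}\label{lem:max}
Let $(h_s,\dots,h_T)$ be centered Gaussian with covariance at most $\diag(\beta_sI,\dots,\beta_TI)$. For fixed vectors $b_k$ and $a>0$,
\[
\E\max_{s-1\le t\le T}\Big[\sum_{k=s}^tb_k^\top h_k-a^{-1/2}\Big(\sum_{k=s}^t\beta_k\|b_k\|^2\Big)^{3/4}\Big]\lesssim a .
\]
\end{lemma}

\begin{proof}
The maximum is convex in $h$. Adding an independent centered Gaussian vector cannot decrease its mean, so we may assume that the covariance equals the bound. The partial sums are then distributed as a Brownian motion $\mathsf B$ sampled at the times $\sum_{k\le t}\beta_k\|b_k\|^2$. By scaling, the mean is at most $a\E\sup_{t\ge0}(\mathsf B_t-t^{3/4})$. This supremum is bounded by
\[
\sup_{t\le1}\mathsf B_t+\sum_{i\ge0}\Big(\sup_{t\le2^{i+1}}\mathsf B_t-2^{3i/4}\Big)_+,
\]
which is integrable by the reflection principle.
\end{proof}

We can now state the main theorem.

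\begin{theorem}\label{thm:1}
There is an absolute constant $\kappa$ such that, for every system of Section~\ref{sec2}, in either design, and for every $r\ge0$,
\begin{align}\label{eq:main}
J_r-J^\star\le\frac{\kappa}{\sqrt{r+1}}\,(J^\star+\theta).
\end{align}
The bound is achieved with a measurement rule that depends neither on the design nor on the delay laws, the controller of Lemma~\ref{lem:dp}, and the trigger $\delta_k=\one_{\voi^H_k\ge0}$, where
\begin{align}\label{eq:voiH}
\voi_k^H=\|C_k\bar e_k+c_k\|^2+\tr(C_kZ_kC_k^\top)-\theta+\varrho_k .
\end{align}
Here $c$ is the current plan, $\bar e_k$ and $Z_k$ are the mean and covariance of $\tilde e_k$ given $\mathcal I_k^H$, and $\varrho_k$ is the expected optimal cost-to-go under this information structure after $\delta_k=0$ minus that after $\delta_k=1$.
\end{theorem}

\begin{proof}
Assume first that $r\ge r_0$, where $r_0\ge4096$ is an absolute constant fixed in Step~5. Let $\varepsilon=r^{-1/2}$, and let $K=2^q$ be the largest power of two with $4K^2\le r$. Then $K\ge32$ and $1/K\le4\varepsilon$.

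\emph{Step 1: the measurement rule.} Consider a cycle that starts at $s$. We define all quantities up to time $N$ as if the cycle never ended. Divide time into epochs $[t_p,j_p]$, $p=0,1,\dots$, as follows. Set $t_0=s$ and $X^p_j=\sum_{l=t_p}^jG_lG_l^\top$. Let $j_p$ be the first $j\ge t_p$ with $\LL(X_j^p[j])>2^p$, or $N$ if there is none. If $j_p<N$, set $t_{p+1}=j_p+1$.

For $j$ in epoch $p\le q$ and $0\le i\le q-p$, define
\[
\Lambda_{p,i}=4^{i+1}2^p\theta/r\le\theta,\qquad T_{p,i}(j)=\max\{t\in[s-1,N]:\LL(X^p_j[t])\le2^{p+i}\}.
\]
We choose orthogonal projections $P_j$ so that $D_j^p=\sum_{l=t_p}^jG_l(I-P_l)G_l^\top$ satisfies
\begin{align}\label{eq:budget}
D_j^p[T_{p,i}(j)]\prec\Lambda_{p,i}I,\qquad 0\le i\le q-p .
\end{align}
Start from $D^p_{t_p-1}=0$. Since $T_{p,i}(j)$ is nonincreasing in $j$, we have $D^p_{j-1}[T_{p,i}(j)]\prec\Lambda_{p,i}I$ by induction. Also $D^p_{j-1}+G_jG_j^\top\preceq X^p_j$. Lemma~\ref{lem:select}, applied on the blocks up to $T_{p,i}(j)$, gives for each $i$ a subspace of dimension at most $r2^{-i-1}$. Let $P_j$ project onto the sum of these subspaces. Then \eqref{eq:budget} holds and $P_j$ has rank at most $r$. In epochs $p>q$, put $P_j=0$.

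The projection $P_j$ is determined by $s$ and the timestamps up to $j$. Its range lies in that of $\Omega_j^{1/2}$, so $P_j\xi_j=P_j(\Omega_j^{1/2})^+\nu_j$. We take $H_j$ to encode this vector.

\emph{Step 2: a simulating trigger.} The trigger draws private independent standard Gaussian vectors $\chi_j$ and forms
\[
\xi_j'=P_j\xi_j+(I-P_j)\chi_j .
\]
It runs \eqref{eq:mis} with $\Omega_j^{1/2}\xi'_j$ in place of $\nu_j$, and applies $\pi^K$ to this simulated mismatch. The $\xi'_j$ are again independent standard Gaussian vectors, independent of the delays. Hence the simulated loop has cost $J(\pi^K)$. The true loop makes the same transmissions. Denote its cost by $\tilde J$, which is finite.

Let $v'$ and $F'$ be the simulated versions of $v$ and $F$ in a cycle, and set
\[
b=v+v',\qquad h^p=\sum_{j=t_p}^{j_p}G_j(I-P_j)(\xi_j-\chi_j),\qquad F^+=\sum_{k=s}^{\sigma-1}\|b_k\|^2\le2(F+F').
\]
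Let $\mathcal R_p$ be the event that epoch $p$ exists and $\sigma\ge t_p$. Since $v-v'=\sum_ph^p$ and $h_k^p=0$ for $k<t_p$,
\begin{align}\label{eq:split}
F-F'=\sum_p\one_{\mathcal R_p}\sum_{k=s}^{\sigma-1}b_k^\top h_k^p .
\end{align}
Let $\bar p$ be the largest $p$ for which $\mathcal R_p$ occurs. If $\bar p\ge1$, the end of the preceding epoch was silent, so $2^{\bar p-1}<\ell_{\sigma-1}\le K$. Thus $\bar p\le q$. Lemma~\ref{lem:guard}, applied to the simulated loop, gives
\begin{align}\label{eq:pbar}
\theta\E2^{\bar p}\lesssim\theta+\E F'.
\end{align}

\emph{Step 3: the error of one epoch.} Condition on all delays. The vectors $P_j\xi_j$, $(I-P_j)(\xi_j+\chi_j)$, and $(I-P_j)(\xi_j-\chi_j)$ are independent, and $b$ depends only on the first two kinds. The event $\mathcal R_p$ depends only on variables with indices below $t_p$. Therefore $h^p$ is independent of $(b,\one_{\mathcal R_p})$. Its covariance is $2D^p_{j_p}$.

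Write $\ell^p_k=\LL(X^p_{j_p}[k])\le\ell_k$ and $T=T_{p,q-p}(j_p)$. Since $\ell_{\sigma-1}\le K$, we have $\sigma-1\le T$. For $k\le T$, let $i(k)$ be the least $i\ge0$ with $\ell_k^p\le2^{p+i}$. Split any vector $z$ supported on the blocks up to $T$ as $z=\sum_iz^i$, according to $i(k)$. By \eqref{eq:budget} and the Cauchy--Schwarz inequality,
\[
z^\top D^p_{j_p}z\le\Big(\sum_i\Lambda_{p,i}^{1/2}\|z^i\|\Big)^2\le\sum_i2^{i+1}\Lambda_{p,i}\|z^i\|^2 .
\]
So Lemma~\ref{lem:max} applies to $h^p$ with $\beta_k=16\cdot8^{i(k)}2^p\theta\varepsilon^2$. For $k<\sigma$, minimality of $i(k)$ gives
\[
2^{i(k)}\le Y_p:=\max\{1,\,2^{1-p}\ell^p_{\sigma-1}\}.
\]
Apply the lemma conditionally on $b$ and $\one_{\mathcal R_p}$, with $a=\varepsilon2^p\theta$, and evaluate at $t=\sigma-1$. Averaging over the delays, we obtain
\begin{align}
\E\Big[\one_{\mathcal R_p}\sum_{k=s}^{\sigma-1}b_k^\top h^p_k\Big]
&\lesssim\varepsilon2^p\theta\,\E\Big[\one_{\mathcal R_p}\Big(1+Y_p^{9/4}\Big(\frac{F^+}{2^p\theta}\Big)^{3/4}\Big)\Big]\nonumber\\
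&\lesssim\varepsilon2^p\theta\,\E\Big[\one_{\mathcal R_p}\Big(Y_p^{16}+\Big(\frac{F^+}{2^p\theta}\Big)^{7/8}\Big)\Big].\label{eq:epoch}
\end{align}
The last step is Young's inequality with exponents $7$ and $7/6$.

\emph{Step 4: the tail of $Y_p$.} Now condition only on $t_p$, $j_p$, the delays up to $j_p$, and the $\xi'_l$ with $l<t_p$. This determines $\mathcal R_p$. Since $j_p$ is a stopping time of the delays, the later delays keep their laws. The simulated mismatch at time $j_p$, computed as if the cycle had not ended, is Gaussian with covariance
\[
\Sigma=\sum_{l=t_p}^{j_p}A^{j_p-l}\Omega_l(A^{j_p-l})^\top .
\]
It is independent of the later delays and innovations.

By the definition of $j_p$, we have $\ell^p_{j_p-1}\le2^p$. Fischer's inequality gives
\[
\ell_t^p\le2^p+\LL\big(\Sigma^{1/2}O_{j_p,t}\Sigma^{1/2}\big),\qquad t\ge j_p .
\]
Suppose that $\ell^p_{\sigma-1}>2^p+x$ with $x\ge0$. Then $\pi^K$ is silent from $j_p$ through the first $t$ at which the last term exceeds $x$. The optimal trigger started from the same mismatch is then silent as well. By Lemma~\ref{lem:surv}, this has conditional probability at most $2\exp(-x/24)$. Since $Y_p\le2+2(\ell^p_{\sigma-1}-2^p)_+$,
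\begin{align}\label{eq:Y}
\E\big[\one_{\mathcal R_p}Y_p^{16}\big]\lesssim\Pb(\mathcal R_p).
\end{align}

\emph{Step 5: summation.} We have $\sum_p2^p\one_{\mathcal R_p}\le2^{\bar p+1}$ and
\[
\sum_{p\le\bar p}(2^p\theta)^{1/8}(F^+)^{7/8}\lesssim(2^{\bar p}\theta)^{1/8}(F^+)^{7/8}\le2^{\bar p}\theta+F^+ .
\]
Thus \eqref{eq:split}--\eqref{eq:Y} give $\E(F-F')\lesssim\varepsilon\E(\theta+F+F')$. Summing over cycles,
\[
\tilde J-J(\pi^K)\le\kappa_0\varepsilon\big(\tilde J+J(\pi^K)+\theta\big)
\]
for an absolute constant $\kappa_0$. Choose $r_0\ge4\kappa_0^2$. Rearranging and using Lemma~\ref{lem:guard} gives $\tilde J-J^\star\lesssim\varepsilon(J^\star+\theta)$.

\emph{Step 6: small ranks and the threshold form.} For $r<r_0$, use the simulating trigger with $P_j=0$ and $K=32$. Let $t$ be the last time with $\ell_t\le32$, so that $\sigma-1\le t$. Since $\tr X\le\theta\exp\LL(X)$,
\[
\E F\le2\E F'+2\E\sum_{k=s}^t\|v_k-v_k'\|^2\le2\E F'+4\theta\exp(32).
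\]
Hence $\tilde J\lesssim J(\pi^{32})+\theta\le2(J^\star+\theta)$, and \eqref{eq:main} holds after enlarging $\kappa$.

Finally, fix the measurement rule and the controller. The trigger has perfect recall. Its conditional stage cost is $\theta$ if it transmits, and $\|C_k\bar e_k+c_k\|^2+\tr(C_kZ_kC_k^\top)$ otherwise. By backward induction, $\one_{\voi_k^H\ge0}$ is optimal among triggers that are functions of $\mathcal I^H_k$. The simulating trigger is such a function for each value of $(\chi_j)$. So the threshold trigger has cost at most $\tilde J$.
\end{proof}

In the fixed design, \eqref{eq:voiH} becomes the formula of~\cite[Theorem~1]{source} when $H_k=I$, and that of~\cite[Theorem~2]{source} when $H_k=0$. Theorem~\ref{thm:1} bounds the loss at every rank between them. By Lemma~\ref{lem:loss}, the bound also holds with $\Phi$ in place of $J$.

The trigger in Theorem~\ref{thm:1} uses its past measurements. We now show that the value of information itself is close to a function of the ages and a few coordinates of the current mismatch. We work in the fixed design and put
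\[
\phi_k(e,\zeta)=\min\{\voi^0_k(e,\zeta),0\}\in[-2\theta,0].
\]
The optimal trigger transmits exactly when $\phi_k=0$. Given the delays, the mismatch of a cycle continued without transmission up to time $k$ is centered Gaussian with covariance
\[
\Sigma_k(\zeta,\eta)=\sum_{t=\zeta+1}^{\min\{\eta,k\}}A^{t-1}W(A^{t-1})^\top+\one_{\eta=\infty}A^kM_0(A^k)^\top,
\]
where $\zeta$ and $\eta$ are the ages at time $k$.

\begin{theorem}\label{thm:2}
There are absolute constants $\kappa_1,\kappa_2\ge1$ such that the following holds in the fixed design for all $r\ge1$.
\begin{enumerate}
\item[(a)] For all $p\ge2$ and $(k,\zeta,\eta)$, there are a matrix $H_{k,\zeta,\eta}\in\mathbb R^{r\times n}$, independent of the delay laws, and a function $f_{k,\zeta,\eta}$ such that, for $e\sim\mathcal N(0,\Sigma_k(\zeta,\eta))$,
\[
\big\|\phi_k(e,\zeta)-f_{k,\zeta,\eta}(H_{k,\zeta,\eta}e)\big\|_{L^p}\le\kappa_1\theta p/\sqrt r .
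\]
\item[(b)] Take $p=4\log((N+2)r)$ and $\vartheta=3\kappa_1\theta p/\sqrt r$, and assume $\kappa_2p\le\sqrt r$. The trigger that transmits when $f_{k,\zeta_k,\eta_k}(H_{k,\zeta_k,\eta_k}\tilde e_k)\ge-\vartheta$ satisfies
\[
J-J^\star\le\kappa_2\,p\,(J^\star+\theta)/\sqrt r .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $4p>r$, take $f=0$. Otherwise let $q\ge0$ be the largest integer with $4^{q+1}p\le r$, so that $2^{-q}\le4\sqrt{p/r}$. Write $\Sigma=\Sigma_k(\zeta,\eta)$, $e=\Sigma^{1/2}\xi$, and $X_t=\Sigma^{1/2}O_{k,t}\Sigma^{1/2}$, with $X_{k-1}=0$. For $0\le i\le q$, let
\[
\Lambda_i=4^{i+1}p\theta/r\le\theta,\qquad T_i=\max\{t\in[k-1,N]:\LL(X_t)\le2^ip\}.
\]
Apply Lemma~\ref{lem:select} with $D=0$ and $G=X_{T_i}^{1/2}$ for each $i$. We obtain a projection $P$ of rank at most $r$ such that $P^\perp=I-P$ satisfies $P^\perp X_{T_i}P^\perp\preceq\Lambda_iI$ for all $i$. The range of $P$ lies in that of $\Sigma^{1/2}$, so $P\xi$ is encoded by $r$ linear functionals $He$. Put $T=T_q$ and
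\[
\psi(\xi)=V_{k,T}(e)-g_k\in[-2\theta,0],\qquad f=\E[\psi\mid P\xi].
\]

Stopping at $\min\{\sigma_N(e),T+1\}$ shows that $0\le\psi-\phi_k\le2\theta\Pb(\sigma_N(e)>T+1\mid e)$. The last probability vanishes if $T=N$. Otherwise $\LL(X_{T+1})>2^qp$, and Lemma~\ref{lem:surv} gives
\begin{align}\label{eq:trunc}
\|\psi-\phi_k\|_{L^p}\le4\theta\exp(-2^q/24)\lesssim\theta\sqrt{p/r}.
\end{align}

For each stopping time $\sigma\le T+1$, the function $U_\sigma-g_k$ is a quadratic polynomial in $\xi$. It is bounded below by $-2\theta$ by Lemma~\ref{lem:range}, and its quadratic part has the matrix
\[
\bar X_\sigma=\sum_{t=k}^T\Pb(\sigma>t)(X_t-X_{t-1})\preceq X_T .
\]
The function $\psi$ is the minimum of these polynomials. Hence $\psi-\xi^\top X_T\xi$ is concave, and $\psi$ is locally Lipschitz. Fix a point where $\psi$ is differentiable, and let $\sigma=\sigma_T(e)$. There $\psi$ has the same value and gradient as $U_\sigma-g_k$. Taking the discriminant of the nonnegative polynomial $U_\sigma-g_k+2\theta$ along a direction $z$ gives
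\[
(z^\top\nabla\psi)^2\le4(\psi+2\theta)\,z^\top\bar X_\sigma z\le8\theta\,z^\top\bar X_\sigma z .
\]
Let $\alpha_0=1$, and $\alpha_i=\Pb(\sigma_T(e)>T_{i-1}+1\mid e)$ for $i\ge1$. Then $\bar X_\sigma\preceq\sum_i\alpha_iX_{T_i}$. With $z=P^\perp\nabla\psi$, we obtain $\|P^\perp\nabla\psi\|^2\le8\theta\sum_i\alpha_i\Lambda_i$.

Since $0\le\alpha_i\le1$, Lemma~\ref{lem:surv} gives $\|\alpha_i\|_{L^{p/2}}\le(\E\alpha_i)^{2/p}\le2\exp(-2^i/24)$ for $i\ge1$. Therefore $\|P^\perp\nabla\psi\|_{L^p}\lesssim\theta\sqrt{p/r}$.

The Maurey--Pisier inequality~\cite{pisier} states that $\|h-\E h\|_{L^p}\le\frac\pi2\sqrt p\,\|\nabla h\|_{L^p}$ for a bounded locally Lipschitz function $h$ of a standard Gaussian vector and $p\ge2$. Applied conditionally on $P\xi$, it gives $\|\psi-f\|_{L^p}\lesssim\theta p/\sqrt r$. With \eqref{eq:trunc}, this proves (a).

(b) We first show that, in the notation of (a),
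\begin{align}\label{eq:four}
\E\big[\|C_ke\|^4\one_{f<-\vartheta}\big]\lesssim\theta^2r^3 .
\end{align}
If $4p>r$ or $T<k$, then $f=0$ and there is nothing to prove. Otherwise write $C_ke=z+z'$, where $z=C_k\Sigma^{1/2}P\xi$. The eigenvalues of $P^\perp X_kP^\perp$ are at most $\theta$, so $\E\|z'\|^2\le2\theta\LL(X_k)\le\theta r$.

Fix $P\xi$ with $f<-\vartheta$. The event $\psi<0$ then has conditional probability above $\vartheta/(2\theta)$. On this event $\|z+z'\|^2<3\theta$, by \eqref{eq:sand}. The event $\|z'\|^2\ge2\theta^2r/\vartheta$ has probability at most $\vartheta/(2\theta)$. Hence $\|z\|\le\sqrt{3\theta}+\theta\sqrt{2r/\vartheta}$, so $\|z\|^2\lesssim\theta r^{3/2}$. Since $\E\|z'\|^4\le3\theta^2r^2$, \eqref{eq:four} follows.

Now consider a cycle. Let $\mathcal B_k$ be the event that $|\phi_k-f|>\vartheta$ for its mismatch continued without transmission. By (a) and Markov's inequality, $\Pb(\mathcal B_k)\le\exp(-p)$. A transmission at time $k$ contributes at most $2\vartheta+2\theta\one_{\mathcal B_k}$ to \eqref{eq:diff}. A silent step contributes only on $\mathcal B_k\cap\{f<-\vartheta\}$, and then at most $\|C_k\tilde e_k\|^2+\theta$. By \eqref{eq:four} and the Cauchy--Schwarz inequality, the expected contribution of the cycle is
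\[
\lesssim\vartheta+(N+1)\theta r^{3/2}\exp(-p/2)\lesssim\theta p/\sqrt r .
\]
The expected number of cycles is at most $1+J/\theta$. Thus $J-J^\star\lesssim p(J+\theta)/\sqrt r$. For sufficiently large $\kappa_2$, rearranging proves (b).
\end{proof}

With $p=2$, part (a) sharpens the structural statement of~\cite[Theorem~1]{source}. For a root-mean-square accuracy of $\varepsilon\theta$, only $O(\varepsilon^{-2})$ directions of the mismatch matter, and the time and the two ages tell which ones. The last theorem shows that this number, and the one in Theorem~\ref{thm:1}, have the right order.

\begin{theorem}\label{thm:3}
For every $r\ge0$ and $N\ge1$, there is a system of dimension $n=768(r+1)$ without processing delay such that, in both designs,
\[
J_r-J^\star\ge\frac{J^\star+\theta}{103\sqrt{r+1}}.
\]
For this system, the error in Theorem~\ref{thm:2}(a) with $p=2$ is at least $\theta/(512\sqrt{r+1})$ for all $k<N$, all ages that can occur, and all choices of $H\in\mathbb R^{r\times n}$ and $f$.
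\end{theorem}

\begin{proof}
Let the state have three blocks of size $d=256(r+1)$, and take
\begin{align}\label{eq:ex}
A=\begin{bmatrix}0&0&0\\I&0&0\\0&I&0\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\I\end{bmatrix},\quad Q=BB^\top,\quad R=I,\quad W=M_0=2I,\quad\theta=d .
\end{align}
By induction, $S_k$ is block diagonal with last block $I$. Hence $C_k=2^{-1/2}[\,I\ 0\ 0\,]$ for $k<N$, and $C_kA=0$. The vector $\xi=C_k\tilde e_k=C_k\nu_k$ is thus standard Gaussian in $\mathbb R^d$, regardless of earlier decisions. In the fixed design, $\voi_k=\|\xi\|^2-d$.

Let $\mu(j)=\frac12\E|\chi_j^2-j|$, where $\chi_j^2$ is a chi-square variable with $j$ degrees of freedom. Then $J^\star=N(d-\mu(d))$ in the fixed design, and $J^\star$ is no larger in the joint design.

Consider a trigger of rank $r$ and any controller. At time $k<N$, reveal to the trigger the whole past and the last two blocks of $\nu_k$. This fixes $H_k$ and the offset $c_k$ used in case of silence. The measurement reveals at most $P\xi$, for some projection $P$ of rank $r$. The conditional stage cost is therefore at least
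\[
\min\{d,\ \|P(\xi+c_k)\|^2+d-r\}.
\]
A noncentral chi-square variable stochastically dominates the central one, so $J_r\ge N(d-\mu(r))$.

The second and fourth central moments of $\chi_d^2$ are $2d$ and $12d(d+4)\le15d^2$. H\"older's inequality gives $\mu(d)\ge\sqrt{2d/15}$, while $\mu(r)\le\sqrt{r/2}$. Thus $J_r-J^\star\ge5N\sqrt{r+1}$. Since $J^\star+\theta\le512N(r+1)$, the first claim follows.

For the second claim, $\phi_k=\min\{\|\xi\|^2-d,0\}$ has mean $-\mu(d)$. By the Cauchy--Schwarz inequality, it vanishes with probability at least $\mu(d)^2/(2d)\ge1/15$. Its variance is therefore at least $2d/225$. The matrix $\Sigma_k$ is block diagonal, so we may again reveal the last two blocks and assume that $P\xi$ is observed. The conditional mean of $\phi_k$ is a $1$-Lipschitz function of $\|P\xi\|^2$, so its variance is at most $2r$. The mean-square error is thus at least $2d/225-2r\ge(r+1)/4$, which is the claim.
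\end{proof}

\section{Numerical Example}\label{sec4}
The system \eqref{eq:ex} can be solved exactly for every block size $d$. For $r\le d$, measuring $r$ coordinates of the first block and using zero offsets attains the lower bound in the last proof. So $J_r=N(d-\mu(r))$ in both designs, and $J_r=J^\star$ for $r\ge d$. Here $\mu(0)=0$ and
\[
\mu(j)=\frac{2\,(j/2)^{j/2}\exp(-j/2)}{\Gamma(j/2)},
\]
where $\Gamma$ is the gamma function. Table~\ref{tab} lists the resulting losses. For fixed $r$, the loss eventually falls as the dimension grows, because the energy of the unmeasured coordinates concentrates around its mean. In the last three rows, the largest entry is roughly halved each time $r$ is quadrupled.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
 & $d=4$ & $d=16$ & $d=64$ & $d=256$ & $d=1024$\\\hline
$r=0$ & 37.1 & 16.2 & 7.6 & 3.7 & 1.8\\
$r=4$ & 0 & 8.4 & 5.7 & 3.2 & 1.7\\
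$r=16$ & 0 & 0 & 3.8 & 2.7 & 1.6\\
$r=64$ & 0 & 0 & 0 & 1.8 & 1.3
\end{tabular}
\caption{The relative loss $(J_r-J^\star)/J^\star$, in percent, for the system \eqref{eq:ex}.}\label{tab}
\end{table}

\section{Conclusion}\label{sec5}
We quantified the passage from the age to the value of information in linear-quadratic control with independent processing delays and a constant packet price. With $r$ linear measurements per step, the supremum of $(J_r-J^\star)/(J^\star+\theta)$ over all systems is of order $(r+1)^{-1/2}$, whether or not the controller may exploit silence. In the fixed design, the same order governs the approximation of the truncated value of information by a function of the ages and $r$ coordinates of the current mismatch. Our guarantee for memoryless triggers has an additional logarithmic factor, and we do not know whether it is necessary. The best constant in \eqref{eq:main} also remains open.

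\begin{thebibliography}{99}
\bibitem{source} T.~Soleymani, J.~S. Baras, and K.~H. Johansson, ``Relation between value and age of information in feedback control,'' arXiv:2403.11926, 2024.
\bibitem{yates} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, 2021.
\bibitem{voi} T.~Soleymani, J.~S. Baras, and S.~Hirche, ``Value of information in feedback control: Quantification,'' \emph{IEEE Trans. Autom. Control}, 2022; arXiv:1812.07534.
\bibitem{lipsa} G.~M. Lipsa and N.~C. Martins, ``Remote state estimation with communication costs for first-order LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{voi2} T.~Soleymani, J.~S. Baras, S.~Hirche, and K.~H. Johansson, ``Value of information in feedback control: Global optimality,'' \emph{IEEE Trans. Autom. Control}, 2023; arXiv:2103.14012.
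\bibitem{cogill} R.~Cogill, S.~Lall, and J.~P. Hespanha, ``A constant factor approximation algorithm for event-based sampling,'' in \emph{Proc. American Control Conf.}, 2007.
\bibitem{li} L.~Li and M.~Lemmon, ``Performance and average sampling period of sub-optimal triggering event in event triggered state estimation,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2011.
\bibitem{andren} M.~Thelander Andr\'en, B.~Bernhardsson, A.~Cervin, and K.~Soltesz, ``On event-based sampling for LQG-optimal control,'' arXiv:1703.10489, 2017.
\bibitem{redmann1} M.~Redmann, C.~Bayer, and P.~Goyal, ``Low-dimensional approximations of high-dimensional asset price models,'' arXiv:2003.06928, 2020.
\bibitem{redmann2} M.~Redmann, ``Solving high-dimensional optimal stopping problems using optimization based model order reduction,'' arXiv:2205.08951, 2022.
\bibitem{moore} B.~C. Moore, ``Principal component analysis in linear systems: Controllability, observability, and model reduction,'' \emph{IEEE Trans. Autom. Control}, vol.~26, 1981.
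\bibitem{liberty} E.~Liberty, ``Simple and deterministic matrix sketching,'' in \emph{Proc. ACM SIGKDD}, 2013.
\bibitem{pena} V.~H. de la Pe\~na and E.~Gin\'e, \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{garsia} A.~M. Garsia, \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.
\bibitem{zahm} O.~Zahm, P.~Constantine, C.~Prieur, and Y.~Marzouk, ``Gradient-based dimension reduction of multivariate vector-valued functions,'' arXiv:1801.07922, 2018.
\bibitem{pisier} G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math., vol.~1206. Springer, 1986.
\end{thebibliography}

\end{document}
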